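# A Short Proof of the Equivalence and Convergence Theorem for Noise Sequences in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Chong and Kulkarni proved that four noise conditions with height $r\ge0$ are equivalent: those of Kushner and Clark, of Chen, and of Kulkarni and Horn, and a decomposition condition. They also proved that each one characterizes convergence of stochastic approximation on a Hilbert space, over the class of bounded functions whose radial component exceeds $r$ uniformly outside each ball about the root. The step sizes are positive, tend to zero and have infinite sum. We give a short, self-contained proof of this theorem under the same assumptions. The proof is a single cycle of implications and uses no auxiliary lemma or earlier convergence theorem. Its one substantial step looks back from an iterate over a short window and projects the recursion onto the direction of that iterate.

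**Keywords:** stochastic approximation, noise conditions, deterministic convergence analysis, Hilbert space

**AMS Classification:** Primary 62L20

## 1 Introduction

The method of Robbins and Monro [9] locates a zero of a function from noisy evaluations. One way to analyze it is to fix a realization of the noise and ask which of its properties force convergence. Kushner and Clark [7] and Chen [1] give sufficient conditions of this kind. In [2], Clark finds a necessary and sufficient condition for one particular step size. In [5] and [6], Kulkarni and Horn treat general step sizes on a Hilbert space by elementary deterministic arguments.

In [10], Wang, Chong and Kulkarni unify these results by showing that four noise conditions and two convergence statements are all equivalent. Their proof develops notation and a counting lemma for partitions of intervals (their Lemma 1). They use it once to pass from Chen's condition to Kushner and Clark's (their Propositions 1 and 3), and again to pass from Chen's condition to Kulkarni and Horn's. They also prove a perturbation lemma (their Lemma 2). Convergence itself is quoted from the manuscript version of [5]. We know of no proof of the full theorem by another route. The recent pathwise proofs in [3] and [4] assume a contraction-type inequality that excludes the bounded functions considered here.

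In this paper, one short argument leading directly from Chen's condition to convergence replaces all the steps just listed, including the quoted theorem. The other five implications of the cycle take a few lines each.

The argument measures progress from the *end* of a window. Given an iterate, we go back a fixed amount of total step size and take the inner product of the summed recursion with the unit vector from the root to that iterate. This bounds its distance to the root with no quadratic remainder. Since every late iterate ends such a window, there is no partition to construct, and entrances into and exits from a ball need no separate treatment.

Several ingredients are borrowed. Windows of fixed total step size are classical [7]; see [8] for a recent use. Pairing a recursion with its later endpoint is a familiar device for implicit Euler schemes. Proving boundedness by induction and then comparing a limit superior with itself is also standard, as in [3, Theorem 5]. For $r=0$, a remark in [10] suggests closing the cycle through a known convergence theorem. The easy implications adapted from [10] are identified after the proof. Our account of [5] and [6] rests on their abstracts and on [10], so we do not claim that individual estimates below have no counterpart there. The comparison does not depend on this, since our whole proof is shorter than the part of the argument written out in [10].

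The algorithm is

$$x_{n+1}=x_n-a_nf(x_n)+a_ne_n+a_n\gamma_n, \tag{1}$$

where $\mathcal H$ is a real Hilbert space, $f:\mathcal H\to\mathcal H$, the noise $\{e_n\}$ is a deterministic sequence in $\mathcal H$, and $\gamma_n\to0$ in $\mathcal H$. Throughout, the step sizes satisfy

$$a_n>0,\qquad a_n\to0,\qquad \sum_{n=1}^\infty a_n=\infty. \tag{2}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm. An *interval* is a finite set of consecutive positive integers, and empty sums are zero.

## 2 Conditions on the Noise Sequence

We recall the four conditions in the generality of [10]. Each refers to the given step sizes and to a fixed number $r\ge0$, called the *height*.

### 2.1 Kushner and Clark's condition

The first condition limits the noise accumulated over a window of total step size at most $T$. For $T>0$, put

$$M_n(T)=\max\left\{\Big\|\sum_{i=n}^{p}a_ie_i\Big\| \;:\; p\ge n,\ \sum_{i=n}^p a_i\le T\right\},\qquad M(T)=\limsup_{n\to\infty}M_n(T).$$

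We set $M_n(T)=0$ for the finitely many $n$ with $a_n>T$.

**Definition 1** The noise satisfies KC($r$) if $M(T)\le rT$ for every $T>0$.

### 2.2 Chen's condition

The second condition asks for the same bound only in the limit of short windows.

**Definition 2** The noise satisfies CH($r$) if $\limsup_{T\downarrow0}M(T)/T\le r$.

### 2.3 Decomposition condition

The third condition splits the noise into a part with convergent weighted sum and a part of asymptotic size at most $r$.

**Definition 3** The noise satisfies DC($r$) if it can be written as $e_n=b_n+g_n$, where $\sum_n a_nb_n$ converges and $\limsup_{n}\|g_n\|\le r$.

### 2.4 Kulkarni and Horn's condition

The last condition involves intervals of arbitrary length.

**Definition 4** The noise satisfies KH($r$) if, whenever $\alpha>r$, $\beta>0$, and $I_1,I_2,\dots$ are pairwise disjoint intervals, all but finitely many $k$ satisfy

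$$\Big\|\sum_{i\in I_k}a_ie_i\Big\|<\alpha\sum_{i\in I_k}a_i+\beta .$$

## 3 Equivalence and Convergence Theorem

Fix $r\ge0$ and $x^*\in\mathcal H$. The assumptions on $f$ are those of [10]:

**(A1)** $\sup_{x\in\mathcal H}\|f(x)\|<\infty$.

**(A2)** For each $\delta>0$ there is $h_\delta>0$ such that

$$\langle f(x),x-x^*\rangle\ge(r+h_\delta)\|x-x^*\|\quad\text{whenever }\|x-x^*\|\ge\delta .$$

The noise conditions do not involve $x^*$, so nothing is lost by fixing this point in advance.

**Theorem 1 (Wang, Chong and Kulkarni [10])** *Let $\{a_n\}$ satisfy (2), let $\gamma_n\to0$, and let $\{x_n\}$ be generated by (1). The following six statements are equivalent.*

1. *$x_n\to x^*$ for every $f$ satisfying (A1–A2) and every $x_1\in\mathcal H$.*
2. *$x_n\to x^*$ for some $x_1\in\mathcal H$ and some $f$ with $\lim_{\epsilon\downarrow0}\sup_{\|v\|<\epsilon}\|f(x^*+v)\|\le r$.*
3. *$\{e_n\}$ satisfies KC($r$).*
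4. *$\{e_n\}$ satisfies CH($r$).*
5. *$\{e_n\}$ satisfies DC($r$).*
6. *$\{e_n\}$ satisfies KH($r$).*

**Proof:** After a translation, we may take $x^*=0$. We show

$$1\Longrightarrow2\Longrightarrow5\Longrightarrow6\Longrightarrow3\Longrightarrow4\Longrightarrow1 .$$

**(1 ⟹ 2):** Let $f(0)=0$ and $f(x)=(r+\min\{\|x\|,1\})\,x/\|x\|$ for $x\ne0$. This function satisfies (A1), (A2) with $h_\delta=\min\{\delta,1\}$, and the bound in statement 2.

**(2 ⟹ 5):** By (1), $e_n=b_n+g_n$ with

$$b_n=\frac{x_{n+1}-x_n}{a_n},\qquad g_n=f(x_n)-\gamma_n .$$

Since $x_n\to0$ and $\gamma_n\to0$, the telescoping series $\sum_n a_nb_n$ converges and $\limsup_n\|g_n\|\le r$.

**(5 ⟹ 6):** Let $\alpha>r$ and $\beta>0$. On every interval $I$ that starts late enough, $\|g_i\|\le\alpha$ for all $i\in I$, and $\|\sum_{i\in I}a_ib_i\|<\beta$. Hence

$$\Big\|\sum_{i\in I}a_ie_i\Big\|<\alpha\sum_{i\in I}a_i+\beta .$$

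All but finitely many members of a disjoint family start late enough.

**(6 ⟹ 3):** If KC($r$) fails, then $M(T)>(r+2\eta)T$ for some $T,\eta>0$. So there are intervals $I$, starting arbitrarily late, with $\sum_{i\in I}a_i\le T$ and

$$\Big\|\sum_{i\in I}a_ie_i\Big\|>(r+2\eta)T\ge(r+\eta)\sum_{i\in I}a_i+\eta T .$$

Choose a sequence of them, each starting after the preceding one ends. This violates KH($r$) with $\alpha=r+\eta$ and $\beta=\eta T$.

**(3 ⟹ 4):** Divide by $T$ and let $T\downarrow0$.

**(4 ⟹ 1):** Let $f$ satisfy (A1–A2), and fix $x_1\in\mathcal H$ and $\delta>0$. Put

$$h=h_\delta/3,\qquad B=\sup_x\|f(x)\|,\qquad C=B+r+3h .$$

By CH($r$), we can fix $T$ with $0<T\le\delta h/C^2$ and $M(T)<(r+h)T$.

For each index $p$, let $n=n(p)$ be the least index $n\le p$ for which $\tau_p=\sum_{i=n}^{p-1}a_i$ is at most $T$. Because $\sum_i a_i=\infty$, we have $n(p)\to\infty$. For large $p$, minimality gives $T-a_{n(p)-1}<\tau_p\le T$, so $\tau_p\to T$.

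For all large $p$ and all $i$ with $n\le i<p$, the choice of $T$ and the convergence $\gamma_j\to0$ give

$$\Big\|\sum_{j=i}^{p-1}a_j(e_j+\gamma_j)\Big\|\le M_i(T)+T\sup_{j\ge i}\|\gamma_j\|\le(r+h)T. \tag{3}$$

Summing (1) from $i$ to $p-1$ therefore yields

$$\|x_p-x_i\|\le CT\le\delta h/C\le\delta. \tag{4}$$

Take such a $p$ and suppose that $\|x_p\|>2\delta$. By (4), $\|x_i\|\ge\delta$ for $n\le i<p$, so (A2) applies to each of these points:

$$\begin{aligned}
\langle f(x_i),x_p\rangle&\ge(r+3h)\|x_i\|-B\|x_p-x_i\|\\
&\ge(r+3h)\|x_p\|-C\|x_p-x_i\|\\
&\ge(r+2h)\|x_p\| .
\end{aligned} \tag{5}$$

The last step uses $C\|x_p-x_i\|\le\delta h\le h\|x_p\|$. Now sum (1) from $n$ to $p-1$ and take the inner product with $u=x_p/\|x_p\|$. By (3) and (5),

$$\begin{aligned}
\|x_p\|&=\langle x_n,u\rangle-\sum_{i=n}^{p-1}a_i\langle f(x_i),u\rangle+\Big\langle\sum_{i=n}^{p-1}a_i(e_i+\gamma_i),u\Big\rangle\\
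&\le\|x_n\|-(r+2h)\tau_p+(r+h)T .
\end{aligned}$$

The sum of the last two terms tends to $-hT$. Hence there is $P$ such that every $p\ge P$ satisfies $n(p)<p$ and

$$\|x_p\|\le\max\big\{2\delta,\ \|x_{n(p)}\|-hT/2\big\}. \tag{6}$$

By induction on $p$, (6) gives $\|x_p\|\le\max\{2\delta,\|x_1\|,\dots,\|x_P\|\}$ for all $p$. Thus $L=\limsup_p\|x_p\|$ is finite. Since $n(p)\to\infty$, (6) also gives $L\le\max\{2\delta,\,L-hT/2\}$, which forces $L\le2\delta$. As $\delta>0$ was arbitrary, $x_p\to0$. ∎

**Remarks**

- The function in (1 ⟹ 2) is a variant of an example in [10]. The decomposition in (2 ⟹ 5) is the one used in [10] and credited there to Kulkarni and Horn, with the term $\gamma_n$ now included. The estimate in (5 ⟹ 6) is essentially the one by which [10] derives KC($r$) from DC($r$).

- Statements 3–6 do not mention $f$ or $\{\gamma_n\}$. Their equivalence therefore needs only (2), although the cycle passes through the algorithm.

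- The proof of (4 ⟹ 1) needs only one small $T$ for each $\delta$. Thus $\liminf_{T\downarrow0}M(T)/T\le r$ is also equivalent to the six statements. Propositions 1, 3 and 4 of [10] follow at once. So does their Proposition 2: the function $M$ is nondecreasing, so $M(T)=0$ for one $T>0$ implies CH(0), and hence KC(0).

- Assumption (A1) enters (4 ⟹ 1) only through the values $f(x_n)$. For a given trajectory it can be replaced by $\sup_n\|f(x_n)\|<\infty$. This holds, for example, when the iterates are bounded and $f$ is bounded on bounded sets.

- For random noise, the theorem applies to each sample path separately.

## 4 Conclusion

We have proved the theorem of Wang, Chong and Kulkarni for every height $r\ge0$, under its original assumptions. In the order DC, KH, KC, CH, each noise condition implies the next almost by definition, and convergence gives DC by telescoping. The remaining work is the inequality (6), which yields both boundedness and convergence of the iterates from Chen's condition.
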